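# Where the CASH Goes: The Reward Distribution of Bayesian Optimization and the Cost of Combined Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Bandit methods for Combined Algorithm Selection and Hyperparameter optimization (CASH) need a model of the rewards that an optimizer produces. We derive this model for noise-free expected improvement (EI) with a Matérn kernel of smoothness $\nu$ in dimension $d$. Let $\nu>2$, and let $f$ be drawn from the prior or be a generic smooth function. Then the queries of EI never concentrate at the maximizer. Asymptotically, their empirical distribution stays within a constant factor of the density proportional to $(\max f-f)^{-d/\nu}$. At a nondegenerate interior maximum the rewards have tail exponent $d/2-d/\nu$, and cumulative regret is linear if and only if $\nu>2$. For CASH, EI on the joint space gives a class of dimension $d_i$ about $T^{d_i/D}$ of its $T$ evaluations, whatever its quality, where $D$ is the largest dimension. This yields a polynomial separation in budget between combined search and two-level search.

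## 1 Introduction

An AutoML system must choose a model class and tune it, a task known as CASH (Thornton et al., 2013). *Combined search* hands the union of all hyperparameter spaces to one optimizer. *Two-level search* gives each class its own hyperparameter optimization (HPO) run and lets a bandit decide which run to advance.

Balef et al. (2025) designed the bandit MaxUCB for the second approach after measuring the rewards of HPO runs. They report that these rewards are left-skewed and change little in distribution over time, and that two-level search beats combined search. Their analysis treats the rewards as i.i.d., with a survival function that is linear near the maximum up to constants. For an adaptive optimizer this is puzzling. A converging method should place nearly all its late evaluations at the optimum, so its reward distribution should collapse to a point.

We show that this intuition fails for the standard Bayesian optimization method. **The main result determines the long-run reward distribution of EI, up to a factor that does not depend on the objective** (Theorem 3.5). It is the reward distribution of random search, reweighted by the power $-d/\nu$ of the optimality gap. At a nondegenerate interior maximum, collapse occurs exactly when $\nu\le2$ (Corollary 3.6). The common Matérn-$5/2$ kernel is therefore on the non-collapsing side. The same analysis shows how combined search divides its budget, and why decomposition can be polynomially faster (Theorem 4.1).

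## 2 Solving CASH using Expected Improvement

Class $i\le K$ has search space $\mathcal X_i=[0,1]^{d_i}$. Let $\mathcal X$ be the disjoint union and $D=\max_i d_i$. The distance $|x-x'|$ is the sup-norm within a class and $1$ between classes. A *cube* is a closed axis-parallel cube inside one class. Evaluating $x$ returns the reward $f(x)$ without noise. Put
$$b=\max_{\mathcal X}f,\qquad \Delta(x)=b-f(x).$$
A single HPO run is the case $K=1$, where we write $d$ for the dimension.

The kernel $k$ vanishes between classes, as in Lévesque et al. (2017), and is Matérn on each class. We use only that its spectral densities satisfy $S_i(\omega)\asymp(1+|\omega|^2)^{-\nu-d_i/2}$. Its reproducing kernel Hilbert space (RKHS) $\mathcal H$ is the direct sum of the Sobolev spaces $H^{\nu+d_i/2}$, with an equivalent norm (Bull, 2011, §3.1). In particular it contains all smooth functions.

A run starts from $n_0$ fixed distinct points, at least one in each class. Let $X_n=\{x_1,\dots,x_n\}$, let $y_n=\max_{t\le n}f(x_t)$, and let $\mu_n$ and $s_n$ be the posterior mean and standard deviation. EI (Jones et al., 1998) takes for $x_{n+1}$ a maximizer of
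$$\mathrm{EI}_n(x)=s_n(x)\,\tau\!\Big(\frac{\mu_n(x)-y_n}{s_n(x)}\Big),\qquad \tau(u)=\mathbb E(u+\xi)_+,\quad \xi\sim N(0,1),$$
with $\mathrm{EI}_n=0$ on $X_n$. We treat two settings.

* **(F) Fixed objective.** Here $\nu>0$ and $f\in\mathcal H$. The prior may be refitted arbitrarily at each step, provided that its mean has $\mathcal H$-norm at most $\Gamma$ and its RKHS norm is within a factor $\Gamma$ of that of $k$. This allows length scales, amplitudes and constant means estimated within compact ranges.
* **(B) Bayesian objective.** Here $\nu>2$ and $f\sim\mathrm{GP}(0,k)$. The algorithm uses this prior and breaks ties measurably. All statements hold almost surely.

The simple regret is $R_T=b-y_T$, and the cumulative regret is $\sum_{t\le T}\Delta(x_t)$. We study the query counts and the empirical survival function,
$$N_T(E)=\#\{t\le T:x_t\in E\},\qquad G_T(y)=N_T(\{f\ge y\})/T.$$
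Constants $c_0,C_0$ depend only on $k$ and $\Gamma$. Constants $c,C$, and those hidden in $\asymp$ and $O(\cdot)$, may also depend on $f$ and the run. All may change from line to line.

Earlier theory for noise-free EI mostly concerns the best query. Vazquez and Bect (2010) showed that the queries are dense. Bull (2011) proved the worst-case rate $T^{-\min(\nu,1)/d}$ up to logarithms, and Vázquez and Petit improved it to $T^{-\nu/d}$ (see H. Wang et al., 2026). For a different, branch-and-bound algorithm, de Freitas et al. (2012) obtained $\exp(-cT/\log^{d/4}T)$ on sample paths.

The closest results are two recent examples of linear cumulative regret. J. Wang et al. (2026) give a one-dimensional objective with $\nu=5/2$, and also show that adding a nugget makes the regret sublinear. Liu (2026) gives an affine objective with $\nu=d\ge2$. We show that linear regret is typical, locate its threshold, and identify the distribution behind it. Negative powers of the gap are known to describe the allocation of the one-dimensional P-algorithm (Calvin and Žilinskas, 1999) and of EI among finitely many noisy alternatives (Ryzhov, 2016). In the latter case, suboptimal alternatives receive a vanishing share of the budget.

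## 3 Reward Analysis of HPO Runs

**Preliminaries.** We measure the progress of a run by how small its expected improvement has become.

**Definition 3.1.** Let $e_n=\max_x\mathrm{EI}_n(x)>0$. The *exploration level* at time $T>n_0$ is
$$z_T=\sqrt{2\log_+\big(1/\min\nolimits_{n_0\le n<T}e_n\big)}.$$

**Assumption 3.2.** There are $x^*\in\mathcal X$, $c>0$ and $0<\kappa<\nu$ such that $\Delta(x)\ge c|x-x^*|^\kappa$ on $\mathcal X$. We write $i^*$ for the class of $x^*$ and $d_*$ for its dimension.

The maximizer may lie on the boundary. For $\nu>2$ the assumption is generic (proof in Appendix B.1).

**Lemma 3.3.** *For every continuous $f$ and Lebesgue-almost every classwise affine function $\ell$, the function $f+\ell$ satisfies the growth inequality with $\kappa=2$. In setting (B), Assumption 3.2 holds almost surely with $\kappa=2$.*

**Analysis of EI.** We first relate the query counts to the exploration level.

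**Proposition 3.4.** *In both settings, $z_T\to\infty$ and $R_T\to0$. For a cube $Q\subset\mathcal X_i$, put $I(Q)=\int_Q\Delta^{-d_i/\nu}\,dx\in(0,\infty]$.*

*(a) For every cube, $\liminf_T z_T^{-d_i/\nu}N_T(Q)\ge c_0I(Q)$.*

*(b) If $\Delta>0$ on $Q$, then $\limsup_T z_T^{-d_i/\nu}N_T(Q)\le C_0I(Q)$.*

*(c) Under Assumption 3.2, the bound in (b) holds for every cube, and $z_T\asymp T^{\nu/D}$. Moreover, for large $T$ and all $\rho\in(0,1]$,*
$$N_T\big(\{x\in\mathcal X_{i^*}:|x-x^*|\le\rho\}\big)\le Cz_T^{d_*/\nu}\rho^{d_*(1-\kappa/\nu)}+C\log^2T.\tag{1}$$

The proof is in Appendix B.3. Away from the optimum, EI samples until $s_n\approx\Delta/z_T$, and a spacing $h$ gives $s_n\approx h^\nu$. This explains (a) and (b).

The difficulty is (c). EI resolves the optimum to a precision of about $e^{-z_T^2/2}$, which spans order $z_T^2$ dyadic scales. When $d<2\nu$, even one query per scale would outnumber all the other queries. We show that EI skips almost all of these scales, because its local convergence is superlinear.

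**Theorem 3.5 (reward law).** *Let $K=1$ and $I=\int_{\mathcal X}\Delta^{-d/\nu}dx$.*

*(a) Under Assumption 3.2, $I<\infty$, and every weak limit point of $\frac1T\sum_{t\le T}\delta_{x_t}$ has a density $p$ with*
$$\frac1{C_0}\,\frac{\Delta(x)^{-d/\nu}}{I}\le p(x)\le C_0\,\frac{\Delta(x)^{-d/\nu}}{I}\qquad\text{for almost every }x.\tag{2}$$
*The cumulative regret is of order $T$. In setting (B), this holds almost surely with no further assumption.*

*(b) If $I=\infty$, then $G_T(b-\epsilon)\to1$ for every $\epsilon>0$, and the cumulative regret is $o(T)$.*

At a unique nondegenerate interior maximum, the two cases are complementary and the tail can be controlled uniformly. Both results are proved in Appendix B.4.

**Corollary 3.6.** *Let $K=1$ and $\Delta(x)\asymp|x-x^*|^2$. Put $\gamma=d/2-d/\nu$.*

*(a) If $\nu>2$, the cumulative regret is linear. There are $L,U>0$ such that, for large $T$ and all $\epsilon\in(0,1]$,*
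$$L\epsilon^\gamma-\frac1T\le G_T(b-\epsilon)\le U\epsilon^\gamma+\frac{U\log^2T}{T}.$$

*(b) If $\nu\le2$, the cumulative regret is $o(T)$. If $\nu<2$ and $0<\epsilon<\max\Delta$ is fixed, the number of rewards below $b-\epsilon$ is of order $(\log T)^{d/(2\nu)}$.*

**Comparison with the max $K$-armed bandit model.** In case (a) of Theorem 3.5, the rewards have three properties.

1. **They are stationary up to a constant factor.** Subtracting two instances of (2) gives the same bounds, with constant $2C_0$, for the queries in a window $(T,jT]$, for any fixed integer $j\ge2C_0^2$.
2. **They are tilted towards the maximum.** Relative to uniform random search, a reward $y$ is reweighted by $(b-y)^{-d/\nu}$. Summing over dyadic levels shows that a tail exponent $a$ for random search becomes $a-d/\nu$.
3. **Their tail is usually not linear.** Balef et al. (2025) work with $L\epsilon\le G(b-\epsilon)\le U\epsilon$. For Matérn-$5/2$ at a nondegenerate interior maximum, $\gamma=d/10$. In the limit, their lower bound holds with $L>0$ exactly when $d\le10$, compared with $d\le2$ for random search. Their upper bound holds exactly when $d\ge10$.

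## 4 Combined Search and MaxUCB

**Description of the two methods.** Combined search is one EI run on $\mathcal X$. In two-level search each class has its own EI run, which sees only its own evaluations. MaxUCB advances each run once. At each later time $t$ it advances the run maximizing
$$(\text{best reward of run }i)+\big(\alpha\log t/n_i\big)^2,$$
where $n_i$ is the current length of run $i$ and $\alpha>0$ is fixed.

**Analysis of the two methods.**

**Theorem 4.1.** *Suppose Assumption 3.2 holds, as it does almost surely in setting (B).*

*(a) Combined search satisfies*
$$N_T(\mathcal X_i)\asymp T^{d_i/D}\ \text{ for every }i,\qquad R_T\le\exp(-cT^{2\nu/D})\ \text{ for large }T.$$

*(b) Two-level search with MaxUCB satisfies*
$$N_T(\mathcal X_i)=O(\log T)\ \text{ for }i\ne i^*,\qquad R_T\le\exp(-cT^{2\nu/d_*})\ \text{ for large }T.$$

*(c) In setting (B), unless $x^*$ is a vertex of its class, both rates are exact:*
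$$\log(1/R_T)\asymp T^{2\nu/D}\ \text{ for combined search},\qquad \log(1/R_T)\asymp T^{2\nu/d_*}\ \text{ for two-level search}.$$

The proof is in Appendix B.5. Under combined search, dimension sets the order of each class's budget, and quality affects only the constant. Every class of dimension $D$ keeps a positive share forever. If $d_*<D$, the share of the best class tends to zero.

By (c), combined search needs order $T^{D/d_*}$ evaluations to match what two-level search achieves with $T$. The prior has full support in $C(\mathcal X)$, so each class contains $x^*$ in its interior with positive probability. The separation therefore occurs with positive probability whenever the dimensions are not all equal.

The better exponent comes from decomposition itself, and round-robin scheduling would attain it too. MaxUCB further raises the budget of the best class from $T/K$ to $T-O(\log T)$.

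## 5 Conclusions, Discussions and Future Work

A stable, non-degenerate reward distribution is compatible with very fast convergence. For $\nu>2$, EI typically refines the optimum with so few evaluations that almost its whole budget goes to a fixed pattern of exploration.

**Limitations.** The results are asymptotic. They assume exact evaluations, exact maximization of EI and no nugget. We bound all limit points of the empirical distribution, but do not prove that it converges, and the rewards are not independent. The experiments of Balef et al. (2025) use other optimizers, partly discrete spaces and small budgets. Our theorems give a mechanism for their observations without covering those experiments.

**Impact on AutoML systems.** A steady supply of poor rewards does not show that an HPO run has failed to converge. Likewise, the share of the budget that combined search gives to a class is weak evidence about that class's quality.

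**Future Directions.** Objectives with $I<\infty$ that violate Assumption 3.2 remain unclassified. So does EI with an unconstrained maximum-likelihood amplitude, which can fail to converge (Bull, 2011). It would also be useful to know how long (2) persists under a small nugget.

## Appendix A: Preliminaries

Write $k_x=k(x,\cdot)$. For a finite set $A$, the posterior standard deviation under $k$ is
$$\sigma(x\mid A)=\operatorname{dist}\big(k_x,\operatorname{span}\{k_a:a\in A\}\big)=\sup\{u(x):\|u\|_{\mathcal H}\le1,\ u|_A=0\}.$$
It decreases as $A$ grows. Put $\sigma_n=\sigma(\cdot\mid X_n)$. The second formula gives $\Gamma^{-1}\sigma_n\le s_n\le\Gamma\sigma_n$, with $\Gamma=1$ in setting (B).

The function $\tau$ is increasing and satisfies $u_+\le\tau(u)\le u_++1$. Also $\tau(-u)\le e^{-u^2/2}$ for $u\ge0$, and $\log\tau(-u)\sim-u^2/2$ as $u\to\infty$.

**Lemma A.1.** *Let $\theta=\min(\nu,1)/2$.*

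*(a) For nonempty $A$, $c_0\operatorname{dist}(x,A)^\nu\le\sigma(x\mid A)\le C_0\operatorname{dist}(x,A)^\theta$.*

*(b) There is $m=m(\nu,D)$ such that, for each cube $Q$ of side $h$, some subspace $V_Q\subset\mathcal H$ of dimension at most $m$ satisfies $\operatorname{dist}(k_x,V_Q)\le C_0h^\nu$ for all $x\in Q$.*

*Proof.* (a) A smooth bump of height one and radius $h=\operatorname{dist}(x,A)$, centred at $x$, vanishes on $A$. By Sobolev scaling its norm is at most $C_0h^{-\nu}$, which gives the lower bound. For $a$ in the class of $x$,
$$\|k_x-k_a\|^2=\int|e^{i\omega\cdot(x-a)}-1|^2S_i\,d\omega\le C_0|x-a|^{2\theta}\int|\omega|^{2\theta}S_i\,d\omega.$$
The last integral is finite. This gives the upper bound, which is trivial at distance $1$.

(b) The map $k_x\mapsto e^{i\omega\cdot x}$ extends to an isometry into $L^2(S_i)$, viewed as a real Hilbert space. Fix $a\in Q$ and put $q=\lfloor\nu\rfloor$. Consider the real span of the functions $1_{|\omega|\le1/h}(i\omega)^\iota e^{i\omega\cdot a}$, over multi-indices $|\iota|\le q$. By Taylor's formula it approximates $e^{i\omega\cdot x}$ with pointwise error at most $C_0\min\{1,(h|\omega|)^{q+1}\}$. Since $q+1>\nu$, the squared $L^2(S_i)$ error is at most $C_0h^{2\nu}$. Project this span onto the image of the isometry. ∎

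Call a sequence $w_1,\dots,w_M$ *$s$-informative* if $\sigma(w_j\mid\{w_1,\dots,w_{j-1}\})\ge s$ for all $j$. The next lemma localizes the arguments on products of posterior variances in Srinivas et al. (2010) and Wenzel et al. (2023).

**Lemma A.2.** *Consider an $s$-informative sequence of length $M$ in a $d$-dimensional cube of side $\rho$, with $0<s\le1/2$.*

*(a) $M\le C_0\big(\rho^ds^{-d/\nu}+\log(1/s)\big)$.*

*(b) For each $\lambda<\nu$ there are $\rho_\lambda>0$ and $M_\lambda$ such that $\rho\le\rho_\lambda$ and $s\ge\rho^\lambda$ imply $M<M_\lambda$.*

*Proof.* Let $g_1\ge\dots\ge g_M$ be the eigenvalues of the Gram matrix. Each is at most $C_0M$. By Gram–Schmidt, their product is at least $s^{2M}$.

Split the cube into $p^d$ equal cubes. Lemma A.1(b) gives a subspace of dimension at most $mp^d$ within $C_0(\rho/p)^\nu$ of every $k_{w_j}$. Hence $\sum_{j>mp^d}g_j\le C_0M(\rho/p)^{2\nu}$. For $j>2m$, take $p=\lfloor(j/2m)^{1/d}\rfloor$. At least $j/2$ terms of the sum are at least $g_j$, so
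$$g_j\le C_0M\rho^{2\nu}j^{-1-2\nu/d}.$$
Multiply these bounds, using $M^M/M!\le e^M$ and $M^{2m}\le C_0^M$. For $M>2m$ this gives
$$s\le C_0\big(\rho^\nu M^{-\nu/d}\big)^{1-2m/M}.\tag{3}$$

If $M\ge\max\{4m,\log(1/s)\}$, then $\rho^\nu M^{-\nu/d}\ge(s/C_0)^{1+4m/M}\ge c_0s$. This proves (a).

For (b), choose $M_\lambda>2m$ with $\nu(1-2m/M_\lambda)>\lambda$. If $M\ge M_\lambda$, then (3) fails for the first $M_\lambda$ points when $\rho$ is small. ∎

In setting (B) we use the following standard facts; see Adler and Taylor (2007) for path regularity and the two inequalities.

* The paths are $C^2$ and have integrable $C^2$ norm.
* Given the history $\mathcal F_n$, $f$ is Gaussian with the usual posterior mean and covariance.
* Shifts by elements of $\mathcal H$ preserve null sets (Cameron–Martin).
* A centred, unit-variance Gaussian process $W$ with covering numbers $\mathcal N(\epsilon)$ satisfies $\mathbb E\sup W\le C_0\int_0^2\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$ (Dudley) and $P(\sup W>\mathbb E\sup W+u)\le e^{-u^2/2}$ (Borell–TIS).

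## Appendix B: Proofs

### B.1 Proof of Lemma 3.3

We use a standard tilting argument. For $x\in\mathcal X_i$, let $\Psi(x)\in\prod_j\mathbb R^{1+d_j}$ have $(1,x)$ in block $i$ and zeros elsewhere. Classwise affine functions have the form $a\cdot\Psi$, and $\|\Psi(x)-\Psi(x')\|_2\ge|x-x'|$.

The function $\varphi(a)=\max_x\{f(x)+a\cdot\Psi(x)\}$ is convex and Lipschitz. By Alexandrov's theorem it has a second-order expansion at almost every $a$. Fix such an $a$ and a maximizer $x^*$ of $f_a=f+a\cdot\Psi$. Then $\nabla\varphi(a)=\Psi(x^*)$, and for some $C$ and all $x$ and $h$,
$$f_a(x)+h\cdot\Psi(x)\le\varphi(a+h)\le f_a(x^*)+h\cdot\Psi(x^*)+C\|h\|_2^2.$$
Optimizing over $h$ gives $f_a(x^*)-f_a(x)\ge|x-x^*|^2/(4C)$.

The functions with quadratic growth form a countable union of closed subsets of $C(\mathcal X)$. In setting (B), Fubini's theorem therefore gives a fixed $a$ for which $f_a$ has quadratic growth almost surely. Since $a\cdot\Psi\in\mathcal H$, the same holds for $f$ by the Cameron–Martin theorem. ∎

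### B.2 Accuracy of the posterior

**Lemma B.1.** *There are numbers $\beta_T\ge1$, constant in setting (F) and $O(\sqrt{\log T})$ in setting (B), with the following properties.*

*(P1) For $n_0\le n<T$, we have $|f(x)-\mu_n(x)|\le\beta_Ts_n(x)$ whenever $x\in X_T$ or $\operatorname{dist}(x,X_n)^\nu\ge e^{-z_T^2/4}$.*

*(P2) For every $\eta>0$ there is $C_\eta$ such that $R_n^{1+\eta}\le C_\eta e_n$ for all $n\ge n_0$.*

*Proof in setting (F).* In the RKHS of the current prior, $f-\mu_n$ is the orthogonal projection of $f$ minus the prior mean onto the functions vanishing on $X_n$. Its norm is thus at most a constant $\beta\ge1$, and (P1) holds at every $x$.

For (P2) we follow Bull (2011). Let $s$ be the value of $s_n$ at a maximizer of $f$. There, $\mu_n-y_n\ge R_n-\beta s$. If $s\le R_n/(2\beta)$, then $e_n\ge R_n/2$. Otherwise $e_n\ge s\,\tau(-\beta)\ge cR_n$. Since $R_n$ is bounded, (P2) follows.

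*Proof of (P1) in setting (B).* By Doob's inequality, $\Lambda=\sup_n\mathbb E[\operatorname{Lip}(f)\mid\mathcal F_n]$ is finite. We have $|\mu_n-y_n|\le\Lambda$ and
$$\mathrm{EI}_n(x)=\mathbb E[(f(x)-y_n)_+\mid\mathcal F_n]\le\Lambda\operatorname{dist}(x,X_n).$$
Some point lies at distance at least $cn^{-1/D}$ from $X_n$. By Lemma A.1(a), its expected improvement is at least $\exp(-Cn^{2\nu/D})$. Consequently
$$z_T^2\le CT^{2\nu/D},\qquad \operatorname{dist}(x_t,X_{t-1})\ge e^{-z_T^2/2}/\Lambda\quad(n_0<t\le T).\tag{4}$$
So each point in (P1) either belongs to $X_n$, where the claim is trivial, or lies at distance at least $\exp(-CT^{2\nu/D})$ from $X_n$.

For $j\ge1$ let $E_{n,j}=\{x:2^{-j}<\operatorname{dist}(x,X_n)\le2^{1-j}\}$. Given $\mathcal F_n$, the process $W=(f-\mu_n)/\sigma_n$ is centred Gaussian with canonical distance $\|v_x-v_{x'}\|$. Here $v_x=Pk_x/\sigma_n(x)$, and $P$ projects onto the functions vanishing on $X_n$.

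For $\zeta\le1$, cover $E_{n,j}$ by $C_0n\zeta^{-D}$ cubes of side at most $\zeta2^{-j}$. If $x\in E_{n,j}$ lies in such a cube $Q$, Lemma A.1 places the unit vector $v_x$ within $C_0\zeta^\nu$ of the unit ball of $PV_Q$. Take $\zeta=c_0\epsilon^{1/\nu}$ and an $\epsilon/2$-net of each such ball. This gives
$$\mathcal N(\epsilon)\le C_0n\,\epsilon^{-D/\nu-m},$$
uniformly in $j$. The Dudley and Borell–TIS inequalities now yield
$$P\Big(\sup_{E_{n,j}}|W|>C_0\sqrt{\log(2nj)}\ \Big|\ \mathcal F_n\Big)\le2(nj)^{-2}.$$
Each supremum is finite. By Borel–Cantelli, $\sup_{E_{n,j}}|W|\le C\sqrt{\log(2nj)}$ for all $n$ and $j$. Only $n<T$ and $j\le CT^{2\nu/D}$ are needed, so (P1) follows.

*Proof of (P2) in setting (B).* Let $p_{n,i}$ be the best point evaluated in class $i$ by time $n$, and let $\Pi$ clip coordinates to $[0,1]$. Define
$$J_n=\sum_{i\le K}\sum_{l\ge0}\frac1{(l+1)^2}\int_{[-2,2]^{d_i}}\big(f(\Pi(p_{n,i}+2^{-l}u))-y_n\big)_+\,du.$$
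The test points are $\mathcal F_n$-measurable, so $\mathbb E[J_n\mid\mathcal F_n]\le C_0e_n$.

Suppose $R_n>0$ and put $p=p_{n,i^*}$. Then $R_n\le\Delta(p)\le CR_n$. Indeed, $\Delta(p)=R_n$ if the best point overall is in class $i^*$, and otherwise $R_n\ge c$. Choose $l$ with $2^{-l-1}<|p-x^*|\le2^{-l}$. Lemma 3.3 and Lipschitz continuity give $c4^{-l}\le R_n\le C2^{-l}$.

Consider $u=2^l(x^*-p)+v$, where $|v|\le\zeta\le1$ and $v$ points outwards in each coordinate in which $x^*$ lies on the boundary. These $u$ have measure at least $\zeta^{d_*}$. The test point $w=\Pi(x^*+2^{-l}v)$ differs from $x^*$ only in coordinates where the partial derivative of $f$ at $x^*$ vanishes. Hence $\Delta(w)\le C\zeta^24^{-l}\le R_n/2$, for a small $\zeta$ independent of $n$. It follows that
$$J_n\ge cR_n/(l+1)^2\ge c_\eta R_n^{1+\eta}.$$

For $j\ge1$ let $n_j$ be the first time that $e_n\le2^{-j}$. This is a stopping time, so $\mathbb E[J_{n_j};\,n_j<\infty]\le C_02^{-j}$. Therefore $\sum_jj^{-2}2^jJ_{n_j}1_{n_j<\infty}$ is finite almost surely. If $2^{-j-1}<e_n\le2^{-j}$, then $n\ge n_j$, and
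$$R_n^{1+\eta}\le R_{n_j}^{1+\eta}\le C_\eta j^22^{-j}\le C_\eta e_n^{1-\eta}.$$
The case $e_n>1/2$ is trivial. Since $\eta$ is arbitrary, (P2) follows. ∎

### B.3 Proof of Proposition 3.4

Given Lemmas 3.3 and B.1, the argument is deterministic. Write $z=z_T$ and $\beta=\beta_T$.

**Step 1: a poor query must be uncertain.** Let $Z\ge\max(z,\beta)$ and $n_0<t\le T$. Put $u=(y_{t-1}-\mu_{t-1}(x_t))/s_{t-1}(x_t)$. If $u\ge0$, then $e^{-z^2/2}\le e_{t-1}\le C_0e^{-u^2/2}$. So $u\le z+C_0$ in all cases, and (P1) gives
$$\Delta(x_t)\le R_{t-1}+C_0Z\,\sigma_{t-1}(x_t).\tag{5}$$

**Step 2: one of any two queries is informative.** Let $n_0<t<t'\le T$ and put
$$\Sigma=\max\{\sigma_{t-1}(x_t),\sigma_{t-1}(x_{t'})\}.$$
Each of $s_{t-1}(x_t)$, $s_{t-1}(x_{t'})$ and $s_{t'-1}(x_{t'})$ is at most $S=\Gamma\Sigma$. By (P1) and $\tau(u)\le u_++1$,
$$e_{t-1}\le y_t-y_{t-1}+(\beta+1)S,\qquad e_{t'-1}\le y_{t'}-y_{t'-1}+(\beta+1)S.$$
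Since $\tau(u)\ge u$, we have $\mu_{t-1}\le y_{t-1}+e_{t-1}$ everywhere. Hence
$$f(x_{t'})\le\mu_{t-1}(x_{t'})+\beta S\le y_t+(2\beta+1)S.$$
As $y_{t'-1}\ge y_t$, this gives $y_{t'}-y_{t'-1}\le(2\beta+1)S$. Therefore
$$e_{t'-1}\le5\Gamma\beta\,\Sigma.\tag{6}$$
By (5), (6) and (P2), $\Delta(x_{t'})\le C_\eta(\beta\Sigma)^{1/(1+\eta)}+C_0Z\Sigma$. Thus
$$\Delta(x_{t'})\ge\delta\quad\Longrightarrow\quad\Sigma\ge c_\eta\min\{\delta/Z,\ \delta^{1+\eta}/\beta\}.\tag{7}$$

We use these bounds by *pairing*. Given $M$ query times in $(n_0,T]$, group them into consecutive pairs, and keep from each pair the point that attains $\Sigma$. For a pair $(t,t')$, all points kept from earlier pairs belong to $X_{t-1}$. So if every pair has $\Sigma\ge s$, the kept points form an $s$-informative sequence of length $\lfloor M/2\rfloor$.

In setting (F) this shows that $e_n\to0$. Otherwise, for some $\delta>0$, infinitely many queries $x_t$ in one class have $e_{t-1}\ge\delta$. By (6), pairing them gives arbitrarily long $c\delta$-informative sequences, contradicting Lemma A.2. Hence $z_T\to\infty$, and $R_T\to0$ by (P2).

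**Step 3: queries do not pile up at the maximizer.** Suppose Assumption 3.2 holds, and take $Z=\max\{z,\log^2T\}$. For large $T$ we have $\beta\le\sqrt Z$. Choose $A$ large, then $\eta>0$ small, and then $\lambda$, so that
$$\kappa\eta A\le\tfrac12,\qquad \kappa(1+\eta)^2+1/A<\lambda<\nu.$$
We count the non-initial queries in class $i^*$ in three ranges of distance from $x^*$.

*Outer shells.* Consider $\rho/2<|x-x^*|\le\rho$ with $Z^{-A}\le\rho\le1$. Here $\Delta\ge\delta=c\rho^\kappa$ and $\delta^\eta/\beta\ge c/Z$. So (7) gives $\Sigma\ge c\rho^\kappa/Z$. By pairing and Lemma A.2(a), the number of queries in the shell is at most
$$C\big(Z^{d_*/\nu}\rho^{d_*(1-\kappa/\nu)}+\log Z\big).$$
There are $O(\log Z)$ such dyadic shells.

*Inner shells.* Consider the much wider shell $\rho^{1+\eta}<|x-x^*|\le\rho$ with $\rho\le Z^{-A}$. Since $1/Z\ge\rho^{1/A}$, (7) gives
$$\Sigma\ge c\rho^{\kappa(1+\eta)^2+1/A}\ge(2\rho)^\lambda$$
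for large $T$. By pairing and Lemma A.2(b), the shell contains $O(1)$ queries. The distances from $Z^{-A}$ down to $e^{-Z^3}$ are covered by $O(\log Z)$ such shells.

*Core.* Suppose three queries, at times $t''<t<t'$, lie within $e^{-Z^3}$ of $x^*$. Since $x_{t''}\in X_{t-1}$, Lemma A.1(a) gives $\Sigma\le Ce^{-\theta Z^3}$. Then (6) gives $e^{-Z^2/2}\le C\sqrt Z\,e^{-\theta Z^3}$, which is false for large $T$. So the core contains at most two non-initial queries.

Since $\kappa<\nu$, the main terms for the outer shells form a geometric series. Summing, for all $\rho\le1$,
$$N_T\big(\{x\in\mathcal X_{i^*}:|x-x^*|\le\rho\}\big)\le CZ^{d_*/\nu}\rho^{d_*(1-\kappa/\nu)}+C\log^2Z.\tag{8}$$
On any other class $\Delta\ge c$, so (7) and Lemma A.2(a) give $N_T(\mathcal X_i)\le CZ^{d_i/\nu}$. Adding all classes yields $T\le CZ^{D/\nu}$. For large $T$ this forces
$$Z=z_T\ge cT^{\nu/D}.\tag{9}$$
In particular, $z_T\to\infty$ and $R_T\to0$ in setting (B). In both settings we now have $\beta_T=o(z_T)$.

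**Step 4: lower bound on the counts.** Take $T$ so large that $\beta\le z/4$ and $\tau(-z/2)\ge e^{-z^2/4}$. Choose $n<T$ with $e_n=e^{-z^2/2}$. We claim that, for every $x$,
$$\operatorname{dist}(x,X_n)^\nu\le C_0\big(\Delta(x)/z+e^{-z^2/4}\big).\tag{10}$$
We may assume that $\operatorname{dist}(x,X_n)^\nu\ge e^{-z^2/4}$, so that (P1) applies. If $s_n(x)\ge4\Delta(x)/z$, then
$$\frac{\mu_n(x)-y_n}{s_n(x)}\ge-\frac{\Delta(x)}{s_n(x)}-\beta\ge-\frac z2.$$
Hence $e^{-z^2/2}\ge\mathrm{EI}_n(x)\ge s_n(x)e^{-z^2/4}$. In either case $s_n(x)\le4\Delta(x)/z+e^{-z^2/4}$, and Lemma A.1(a) gives (10).

Let $Q\subset\mathcal X_i$ have side $\rho$, with $\Delta\le\delta$ on $Q$. By (10), every point of $Q$ is within $h=C_0(\delta/z+e^{-z^2/4})^{1/\nu}$ of a query. If $\rho\ge3h$, split $Q$ into $\lfloor\rho/3h\rfloor^{d_i}$ equal cubes. Each has a query in its interior. So in all cases
$$N_T(\operatorname{int}Q)\ge c_0\rho^{d_i}\big(\delta/z+e^{-z^2/4}\big)^{-d_i/\nu}-1.\tag{11}$$
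Apply (11) to the cells $Q'$ of a subdivision of a given cube, with $\delta=\max_{Q'}\Delta+\delta'$ and $\delta'>0$. Let $T\to\infty$, then refine the subdivision, then let $\delta'\downarrow0$. Riemann sums and monotone convergence give (a).

**Step 5: upper bound on the counts.** Let $\Delta\ge\delta>0$ on a cube $Q\subset\mathcal X_i$ of side $\rho$. After some fixed time, $R_{t-1}\le\delta/2$. By (5) with $Z=z$, the later queries in $Q$ form a $(c_0\delta/z)$-informative sequence. Lemma A.2(a) gives
$$\limsup_Tz^{-d_i/\nu}N_T(Q)\le C_0\rho^{d_i}\delta^{-d_i/\nu}.$$
Subdividing and taking Riemann sums proves (b).

Under Assumption 3.2, split an arbitrary cube into $p^{d_i}$ equal cells. Part (b) applies to the cells that do not contain $x^*$. By (8) and (9), the others contribute at most $Cp^{-d_*(1-\kappa/\nu)}$ to the limit superior. Letting $p\to\infty$ extends (b) to every cube.

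Finally, (a) applied to a class of dimension $D$ gives $z_T\le CT^{\nu/D}$. Together with (8) and (9), this proves (c). ∎

### B.4 Proofs of Theorem 3.5 and Corollary 3.6

*Theorem 3.5(a).* The integral $I$ is finite because $\kappa d/\nu<d$. Let $\pi$ have density $\Delta^{-d/\nu}/I$. Apply Proposition 3.4 to a cube $Q$ and to $\mathcal X$, and divide:
$$C_0^{-1}\pi(Q)\le\liminf_T N_T(Q)/T\le\limsup_TN_T(Q)/T\le C_0\pi(Q).$$
Let $\pi'$ be a weak limit point. The portmanteau theorem gives $\pi'(Q)\ge C_0^{-1}\pi(Q)$. Applied to the relative interiors of slightly larger cubes, it also gives $\pi'(Q)\le C_0\pi(Q)$. Thus $\pi'$ is absolutely continuous, and Lebesgue differentiation gives (2). Every limit point satisfies $\int\Delta\,d\pi'\ge C_0^{-1}\int\Delta\,d\pi>0$. By compactness, the cumulative regret is linear.

*Theorem 3.5(b).* Proposition 3.4(a) with $Q=\mathcal X$ gives $z_T^{d/\nu}=o(T)$. The compact set $\{\Delta\ge\epsilon\}$ is covered by finitely many cubes on which $\Delta>0$. By Proposition 3.4(b), it receives $O(z_T^{d/\nu})=o(T)$ queries. Both claims follow. ∎

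*Corollary 3.6(a).* Assumption 3.2 holds with $\kappa=2$, so the regret is linear and $z^{d/\nu}\asymp T$. The set $\{\Delta\le\epsilon\}$ lies within $C\sqrt\epsilon$ of $x^*$, so (1) gives the upper bound. The same set contains a cube of side $c\sqrt\epsilon$. If $\epsilon\ge ze^{-z^2/4}$, then (11) gives the lower bound. For smaller $\epsilon$, the claimed lower bound is negative when $T$ is large.

*Corollary 3.6(b).* For $\nu\le2$ we have $I=\infty$, so Theorem 3.5(b) applies. By Proposition 3.4(a) and (b), the number of rewards below $b-\epsilon$ is of order $z^{d/\nu}$. It remains to show that $z^2\asymp\log T$ when $\nu<2$.

Apply (11) with $\delta=e^{-z^2/4}$ and $\rho=c\sqrt\delta$. This gives $T+1\ge c\exp(|\gamma|z^2/4)$. Conversely, by (6) every pair of non-initial queries has $\Sigma\ge ce^{-z^2/2}$. Pairing and Lemma A.2(a) then give $T\le C\exp(z^2d/(2\nu))$. ∎

### B.5 Proof of Theorem 4.1

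(a) Each $I(\mathcal X_i)$ is positive and finite. So Proposition 3.4 gives $N_T(\mathcal X_i)\asymp z_T^{d_i/\nu}\asymp T^{d_i/D}$. Since $R_n$ is nonincreasing, (P2) with $\eta=1$ gives $R_T^2\le Ce^{-z_T^2/2}$. The regret bound follows from $z_T^2\asymp T^{2\nu/D}$.

(b) Every run is advanced infinitely often. Indeed, a run that stopped would have an index of order $\log^2t$. A run advanced infinitely often has index $o(\log^2t)$, and so could not keep being chosen.

By Proposition 3.4 with $K=1$, the best reward of run $i$ tends to $b_i=\max_{\mathcal X_i}f$. Let $i\ne i^*$, so that $b_i<b$. For large $t$, run $i$ can be chosen only if $(\alpha\log t/n_i)^2\ge(b-b_i)/2$. It therefore receives $O(\log T)$ evaluations, and run $i^*$ receives $T-O(\log T)$. Apply (a) with $K=1$ to that run.

(c) Consider combined search. For $t>n_0$ put $h_t=\operatorname{dist}(x_t,X_{t-1})$. Given $\mathcal F_{t-1}$, each partial derivative $\partial_jf(x_t)$ is Gaussian with standard deviation
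$$\sup\{\partial_ju(x_t):\|u\|_{\mathcal H}\le1,\ u|_{X_{t-1}}=0\}\ge c_0h_t^{\nu-1}.$$
The inequality follows as in Lemma A.1(a), using a bump with nonzero $j$th partial derivative at its centre. Hence
$$P\big(|\partial_jf(x_t)|\le t^{-2}h_t^{\nu-1}\ \big|\ \mathcal F_{t-1}\big)\le C_0t^{-2}.$$
Almost surely none of these derivatives vanishes, including those at the initial points. Borel–Cantelli and (4) therefore give
$$|\partial_jf(x_t)|\ge cT^{-2}e^{-(\nu-1)z_T^2/2}\qquad\text{for all }t\le T\text{ and all }j.$$

If $x^*$ is not a vertex, then $\partial_jf(x^*)=0$ for some $j$. Since $f$ is $C^2$ and has quadratic growth,
$$|\partial_jf(x)|^2\le C|x-x^*|^2\le C\Delta(x)\qquad\text{on }\mathcal X_{i^*}.$$
On the other classes $\Delta\ge c$. Thus
$$R_T\ge cT^{-4}e^{-(\nu-1)z_T^2}\ge\exp(-CT^{2\nu/D}),$$
which matches (a).

For two-level search, apply this bound with $K=1$ to run $i^*$, which has at most $T$ evaluations. The rewards of the other runs stay a fixed distance below $b$. So $R_T\ge\exp(-CT^{2\nu/d_*})$, which matches (b). ∎
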